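# Dimension-Free Cost of Guaranteed Reliability Assessment for Convex Safe Domains under Hazard-Scaled Gaussian Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified sampling on a hazard intensity aims to estimate small failure probabilities to a prescribed coefficient of variation (c.o.v.) with few structural analyses. It cannot ensure that the target is met, and the cost of such a guarantee has not been known. In this work, that cost is determined up to logarithmic factors when the load is a random intensity of known distribution times an independent Gaussian vector, the safe domain is convex with the zero load in its interior, and each analysis reports only failure or survival. With $H$ the hazard curve, $f$ the fragility curve and $p$ the failure probability, the governing quantity is

$$\mathcal C=\max\Big\{1,\ \sup_{0<x\le y} f(y)\,\big(H(x)/p\big)^{x^2/y^2}\Big\}.$$

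A branching scheme is proposed that knows neither $f$ nor $p$, is unbiased, and meets any target c.o.v. $\omega\le1$. It uses $\mathcal C\,\omega^{-2}\,\mathrm{polylog}(1/p)$ analyses in expectation, in every dimension and for any number of failure modes. Conversely, for $p\le1/4$, any procedure that guarantees a relative root-mean-square error of $1/8$ for all such domains needs on the order of $\mathcal C/\sqrt{\ln(1/p)}$ analyses or more on high-dimensional domains whose fragility curves converge to $f$. Up to logarithmic factors, the worst-case cost at fixed accuracy is $e^{\kappa/(2e)}$ for a power-law hazard of slope $\kappa$, $p^{-4/27}$ for an exponential hazard, and $p^{-1/(2s-1)}$ for a deterministic intensity with central safety factor $s$. The results are theoretical, and the logarithmic factors are large.

## 1. Introduction

Performance-based engineering requires small failure probabilities to be estimated from models that are expensive to run and are driven by thousands of random variables. The generalized stratified sampling scheme of Arunachalam and Spence (2023) addresses this task in two phases. Phase I uses a cheap hazard model to construct strata of an intensity measure. Phase II runs structural analyses within the strata, with sample sizes chosen from a preliminary study so as to meet target c.o.v.s. Only a binary failure indicator is needed, so that limit states such as collapse can be treated.

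Two difficulties remain. First, the accuracy is not guaranteed. A preliminary study that sees no failure in a stratum assigns it zero variance, an outcome known as cardinal error. In the seismic example of that work, this turned a 5% target into a c.o.v. of 8.3%. Second, Phase II is Monte Carlo (MC) sampling within each stratum, so even the optimal allocation of Neyman (1934) can cost a power of $1/p$ on a very simple problem. The question behind both difficulties is how many analyses are really needed to meet a target with certainty, and which features of the structure and the hazard decide that number.

Existing methods do not settle this question. Subset simulation (Au and Beck 2001) needs a real-valued limit state function, and its accuracy depends on the mixing of Markov chains. Asymptotic sampling (Bucher 2009) amplifies the noise and then extrapolates. Efficiency results for splitting (Dean and Dupuis 2009) and for black-box importance sampling (Deo and Murthy 2021) are asymptotic in the rarity for a fixed state dimension. Arief et al. (2020) showed that black-box estimators can underestimate without warning, and obtained certified upper bounds under a monotonicity assumption. Wang et al. (2026) proved non-asymptotic bounds in high dimension, for a smooth boundary with one dominant design point that must be computed. Subedi et al. (2026) gave an unbiased particle estimator along a diffusion path, whose variance depends on the quality of a user-designed guide.

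The closest complexity result is due to Vence-Nogueira (2026). The dimension-free cost of sampling a Gaussian measure tilted by an $\ell$-Lipschitz log-weight was shown there to be of order $\ell e^{\ell^2/8}$, and the normalizing constant is estimated at that cost. The upper bound uses Gaussian paths with forward and reverse simulations, and the lower bound hides a cap in a random direction. That result concerns the worst case over a Lipschitz class with real-valued evaluations, and it does not cover a failure indicator.

In this paper, the question is answered, up to logarithmic factors, for convex safe domains under hazard-scaled Gaussian loads. The answer is a single index computed from the hazard and fragility curves. Theorem 1 gives an unbiased scheme that attains this index without knowing it. Theorem 2 shows that no guaranteed procedure does substantially better on all problems with nearly the same two curves. No smoothness, design point or mixing assumption is used, and the failure domain may have any number of separated modes.

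The scheme borrows the spine decomposition of branching processes (Lyons et al. 1995), conditional particle simulation (Andrieu et al. 2010), the estimation of a reciprocal by counting trials (Karp et al. 1989), and defensive mixtures (Hesterberg 1995). The main new step is Lemma 2, a version of the cycle lemma (Dvoretzky and Motzkin 1947) for conditional failure probabilities. It shows that a guide computed from binary analyses is adequate for every convex safe domain.

## 2. Background

Let $\chi>0$ be the hazard intensity, with hazard curve $H(x)=P(\chi\ge x)$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^d$, with law $\gamma$, that models record-to-record variability. The load history is a linear function of $\chi Z$, and the structure survives if $\chi Z\in K$. The fragility curve and the failure probability are

$$f(x)=P(xZ\notin K),\qquad p=P(\chi Z\notin K)=\mathbb E f(\chi).$$

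The safe domain $K$ is called *admissible* if it is closed and convex, contains $0$ in its interior, and is not all of $\mathbb R^d$. Convexity holds for linear structures with any number of bounds on peak responses. It also holds for plastic collapse and shakedown of elastic–perfectly plastic structures under small displacements, by the static theorems. It need not hold for general hysteretic or degrading models.

For admissible $K$, the curve $f$ is nondecreasing, $0<p<1$, and

$$H(x)f(x)\le p\qquad\text{for all }x>0. \tag{1}$$

An *analysis* is a test of whether a chosen point of $\mathbb R^d$ lies in $K$. Only analyses are counted, and their number is denoted by $N$. The hazard curve is taken as known, which corresponds to Phase I being cheap. A *procedure* may be randomized and adaptive, and must stop almost surely. It is *guaranteed at level $\omega$* if its output satisfies

$$\mathbb E(\tilde p-p)^2\le\omega^2p^2$$

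for every $d$ and every admissible $K$. For an unbiased procedure, this means that the c.o.v. is at most $\omega$. The *complexity index* of a problem is

$$\mathcal C=\max\Big\{1,\ \sup_{0<x\le y} f(y)\,\big(H(x)/p\big)^{x^2/y^2}\Big\}\in[1,1/p]. \tag{2}$$

Throughout, $c$ denotes an absolute constant that may change between occurrences, $a_+=\max\{a,0\}$, and $\bar\Phi=1-\Phi$ is the standard normal tail. The following standard bounds are used:

$$\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le\bar\Phi(t)\le\tfrac12e^{-t^2/2},\qquad t\ge0. \tag{3}$$

## 3. Proposed Branching-based Simulation Scheme

### 3.1 Simulation of strata-wise samples

#### Basic idea

Within a stratum, the Gaussian vector is built up as a sum of small independent increments. Partial sums are replicated as they move toward failure, and a failing end point is selected. The density of the selected point is unknown. Its reciprocal is estimated without bias by rebuilding paths toward that point and counting attempts.

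Fix an intensity $x>0$ and integers $m\ge1$ and $0\le L\le m$. Set

$$D=36m^2,\qquad g(z)=\inf\{t>0:xz/t\in K\},\qquad F=\{z:g(z)>1\}.$$

The function $g$ is the demand-to-capacity ratio. It is positively homogeneous and subadditive, and $\gamma(F)=f(x)$. For $\ell>0$, one analysis decides whether $g(z)>\ell$, because this means $xz/\ell\notin K$.

The *level* of a point $z$ at generation $j\in\{0,\dots,D\}$ is

$$k_j(z)=\min\big\{L,\ \max\{0,\ \lceil 2Lg(z)-jL/D\rceil\}\big\}. \tag{4}$$

For $j\ge1$ and an integer $0\le t<L$,

$$k_j(z)>t\iff g(z)>\frac{t+jL/D}{2L}. \tag{5}$$

A level is therefore found with at most $L$ analyses. Moreover, $k_0(0)=0$ and $k_D=L$ on $F$. For a single linear limit state with $f(x)\approx2^{-L}$, the weight $2^{k_j}$ imitates the likelihood ratio of a shift to the design point.

#### Trees and trials

A *tree* is grown from a particle $(j,z)$ as follows. If $j<D$, a Poisson number of candidates with mean 2 is drawn. Each candidate is $z'=z+\xi$ with an independent $\xi\sim\mathcal N(0,I/D)$. It is retained as a particle $(j+1,z')$ with probability

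$$\min\{1,2^{\Delta-1}\},\qquad \Delta=k_{j+1}(z')-k_j(z).$$

Retained particles reproduce independently by the same rule. A particle of generation $D$ that lies in $F$ is called a *leaf*.

Let $W_0=0,W_1,\dots,W_D$ be a random walk with independent $\mathcal N(0,I/D)$ increments. For such a path, define

$$\eta=\prod_{j=0}^{D-1}\min\{1,2^{1-\Delta_j}\},\qquad \Delta_j=k_{j+1}(W_{j+1})-k_j(W_j).$$

A *check* of a point $z\in F$ starts with a fair coin.

- On heads, the check succeeds with probability $2^{-L}$.
- On tails, the walk is drawn conditionally on $W_D=z$, which is a Gaussian bridge. An independent tree is grown from each $(j,W_j)$, $0\le j<D$, and its number of leaves $T_j$ is recorded. The check succeeds with probability $\eta/(1+\sum_jT_j)$.

A *trial* with parameters $(x,L,m)$ returns an integer $V$ in two steps.

1. *Proposal.* With probability $1/2$, a tree is grown from $(0,0)$ and a uniformly chosen leaf is proposed, if there is one. Otherwise, a standard Gaussian vector is drawn and is proposed if it lies in $F$.
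2. *Weighting.* If nothing is proposed, $V=0$. Otherwise, independent checks of the proposed point are made, and $V$ is their number up to and including the first success.

**Proposition 1.** *Let $K$ be admissible, and put*

$$\lambda=2^Lf(x),\qquad\bar\lambda=\max\{1,\lambda\},\qquad C_x=\max\Big\{1,\ \sup_{y\ge x}f(y)\,2^{Lx^2/y^2}\Big\}.$$

*Then:*

- *(a) $\mathbb EV=\lambda$.*
- *(b) $\mathbb EV^2\le9D^5\lambda\bar\lambda$.*
- *(c) A trial uses at most $9D^2m^2C_x(1+\lambda)$ analyses in expectation.*

The proof is given in Appendix A. The bound in (b) involves nothing about $K$ except $f(x)$, so no unit variance has to be estimated. A difficult domain makes the trees larger, but it cannot spoil the accuracy.

### 3.2 Sample allocation scheme

Write $\chi=x(U)$, where $U$ is uniform on $(0,1)$ and $x(u)=\sup\{x:H(x)\ge u\}$. Then $H(x(u))\ge u$. For a given $m$, the strata and their parameters are

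$$\mathbb S_i=\{2^{-i}<U\le2^{1-i}\},\quad L_i=m-i\quad(1\le i\le m),$$

$$\mathbb S_{m+1}=\{U\le2^{-m}\},\quad L_{m+1}=0.$$

Thus $P(\mathbb S_i)=2^{L_i-m}$. Every stratum receives the same number $n$ of independent trials. Each trial draws its own $U$ from the stratum and uses the parameters $(x(U),L_i,m)$. With $V_{il}$ the outputs, the estimator is

$$\tilde p(m,n)=\frac{2^{-m}}n\sum_{i=1}^{m+1}\sum_{l=1}^nV_{il}. \tag{6}$$

### 3.3 Overall algorithm

The procedure takes a target $\omega\in(0,1]$ and has two stages.

1. *Selection of the number of strata.* For $m=1,2,\dots$, compute $\tilde p(m,576D^5)$ from fresh samples, with $D=36m^2$. Let $M$ be the first $m$ at which this estimate is at least $2^{-m}$.
2. *Estimation.* With $D=36M^2$ and fresh samples, return $\tilde p=\tilde p\big(M,\lceil27M^2D^5/\omega^2\rceil\big)$.

**Theorem 1.** *For every hazard curve, dimension $d$, admissible $K$ and $\omega\in(0,1]$, the procedure stops almost surely and satisfies*

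$$\mathbb E\tilde p=p,\qquad \mathbb V(\tilde p)\le\omega^2p^2,\qquad \mathbb EN\le c\,\omega^{-2}\,\mathcal C\,\ln^{19}(2/p).$$

The proof is given in Appendix A.4. No attempt has been made to reduce the power of the logarithm.

### 3.4 Optimality of the scheme

**Theorem 2.** *Fix a hazard curve and an admissible $K$ with fragility curve $f$, failure probability $p\le1/4$ and index $\mathcal C$. There are admissible domains $K_\nu\subset\mathbb R^{1+\nu}$, $\nu=1,2,\dots$, with the following properties.*

- *(a) Their fragility curves converge uniformly to $f$, their failure probabilities converge to $p$, and their indices converge to $\mathcal C$.*
- *(b) Every procedure guaranteed at level $1/8$, biased or not, satisfies*

$$\liminf_{\nu\to\infty}\ \mathbb E_{K_\nu}N\ \ge\ \frac{\mathcal C}{25\sqrt{\ln(1/p)}}.$$

*Part (b) remains true if each analysis also returns the exact demand-to-capacity ratio of the tested load.*

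The proof is given in Appendix B. At fixed accuracy, the two theorems identify $\mathcal C$ as the dimension-free cost associated with the pair $(H,f)$, up to logarithmic factors. Real-valued responses do not lower this cost. Theorem 2 does not say that $K$ itself is hard, since a particular domain may be easier, for instance in low dimension.

### 3.5 Additional remarks

*Several limit states.* A series system of admissible limit states is itself admissible. If separate probabilities are required, the scheme is run once for each, with its own target, and the costs add.

*Errors in Phase I.* Integration by parts gives $p=\int H\,df$. If an estimated hazard curve differs from $H$ by at most $\varepsilon(H+p)$ everywhere, the failure probability changes by at most $2\varepsilon p$. Theorem 1 then applies to the problem defined by the estimated curve.

*Monotonicity in the intensity is not enough.* Let $d\ge2$ and $p\le1/4$. Remove from $K$ a randomly oriented open circular cone that contains a fraction $2p$ of all directions. The result is star-shaped, so failure remains monotone in the intensity for every record. Its failure probability is at least $2p$, while each analysis meets the cone with probability at most $2p$. By the coupling in Appendix B.3, a procedure guaranteed at level $1/8$ for all star-shaped domains needs at least $1/(4p)$ analyses in expectation on $K$. Some further structure is therefore necessary for excluding cardinal error at a cost below order $1/p$.

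## 4. Case Study

The following examples are analytical. The accuracy is fixed at $\omega=1/8$.

### 4.1 Example 1: Hazard curves that are concave on logarithmic axes

This class includes power-law, Weibull and lognormal hazards.

**Corollary 1.** *Suppose that $H$ is continuous and that $\ln H$ is a concave function of $\ln x$. Let $p<1/4$, choose $r$ with $H(r)=p$, and put*

$$\Lambda=\max_{0<x\le r}\ (x/r)^2\ln\big(H(x)/p\big).$$

*Every admissible domain with failure probability $p$ has $\mathcal C\le e^\Lambda$. Every procedure guaranteed at level $1/8$ needs at least $e^\Lambda/(26\sqrt{\ln(1/p)})$ analyses in expectation on some admissible domains with failure probability arbitrarily close to $p$.*

*Proof.* Consider a term of Eq. (2), and put $v=x^2/y^2$. It is at most 1 if $x>r$, and at most $e^\Lambda$ if $x\le r\le y$. If $x\le y<r$, Eq. (1) bounds its logarithm by

$$v\ln\big(H(x)/p\big)+\ln p-\ln H(xv^{-1/2}).$$

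This is convex in $v\in[x^2/r^2,1]$, since $-\ln H(e^t)$ is convex and nondecreasing and $-\frac12\ln v$ is convex. It vanishes at $v=1$ and is at most $\Lambda$ at $v=x^2/r^2$. Hence $\mathcal C\le e^\Lambda$.

For the converse, take the ball of radius $r\sqrt d$. As $d\to\infty$, its fragility tends to 0 below $r$ and to 1 above $r$. Its failure probability therefore tends to $p$, and the lower limit of its index is at least $e^\Lambda$. Theorem 2 applies to these balls. ∎

For $H(x)=\min\{1,x^{-\kappa}\}$, one has $\Lambda\le\kappa/(2e)$, with equality when $p\le e^{-\kappa/2}$. For fixed $\kappa$, every admissible problem is thus solved with polylogarithmically many analyses. For $H(x)=\exp(-x^\alpha)$, elementary maximization gives

$$e^\Lambda=p^{-\theta},\qquad\theta=\frac{\alpha}{\alpha+2}\Big(\frac2{\alpha+2}\Big)^{2/\alpha}. \tag{7}$$

### 4.2 Example 2: Linear limit states and optimal allocation

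Let $K$ be an admissible intersection of $J$ half-spaces, the nearest boundary being at distance $a$ from the origin. Then $\bar\Phi(a/y)\le f(y)\le J\bar\Phi(a/y)$.

The terms of Eq. (2) with $H(x)\le2p$ are at most 2. For the others, define $\beta>0$ by $\bar\Phi(\beta)=p/H(x)$. Eq. (1) gives $\beta\le a/x$, and Eq. (3) bounds the term by $J\sqrt{2\pi}(1+\beta)$. Hence, for every hazard curve,

$$\mathcal C\le cJ\sqrt{\ln(2/p)}.$$

Stratified MC sampling behaves differently, even for $J=1$ and with all strata probabilities and unit variances known. Let $P_i$ be the conditional failure probability in stratum $i$ of any stratification of $\chi$. Neyman allocation requires

$$n=\frac{\big(\sum_iP(\mathbb S_i)\sqrt{P_i(1-P_i)}\big)^2}{\omega^2p^2}\ \ge\ \frac{\big(\mathbb E\sqrt{f(\chi)}\big)^2}{2\omega^2p^2},$$

by concavity of $\sqrt{t(1-t)}$ and because $f\le1/2$. For $H(x)=\exp(-x^\alpha)$ and fixed $\zeta>0$, Laplace's method gives, as $a\to\infty$,

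$$-\ln\mathbb Ef(\chi)^\zeta\sim\min_x\Big(x^\alpha+\frac{\zeta a^2}{2x^2}\Big)\propto(\zeta a^2)^{\alpha/(\alpha+2)}.$$

Taking $\zeta=1$ and $\zeta=1/2$ shows that $n\ge p^{-\theta_N+o(1)}$, with $\theta_N=2-2^{2/(\alpha+2)}$. Table 1 compares the exponents. In each case listed, the proposed scheme has a smaller exponent on the worst convex domain than Neyman allocation has on a single half-space.

**Table 1.** Exponent of $1/p$ in the number of analyses for $H(x)=\exp(-x^\alpha)$.

| Method and safe domain | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Direct MC | 1 | 1 | 1 |
| Neyman allocation, half-space (lower bound) | 0.259 | 0.413 | 0.586 |
| Proposed scheme, worst convex domain (optimal) | 0.082 | 0.148 | 0.250 |
| Proposed scheme, half-space | 0 | 0 | 0 |

### 4.3 Example 3: Deterministic intensity and the central safety factor

Let $\chi\equiv1$, so that $p$ is the Gaussian measure of the complement of $K$. The domain has central safety factor at least $s$ if $f(s)\le1/2$. In other words, a load amplified by $s$ is still survived at least half of the time.

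**Corollary 2.** *If $\chi\equiv1$, $K$ is admissible, $p\le1/4$, and $f(s)\le1/2$ for some $s>1$, then*

$$\mathcal C\le c\sqrt{\ln(1/p)}\ p^{-1/(2s-1)}.$$

*No procedure guaranteed at level $1/8$ achieves a smaller exponent of $1/p$ on this class of domains.*

*Proof.* The terms of Eq. (2) with $y<1$ are at most 1, and the others are at most $f(y)p^{-1/y^2}$. For $y\ge s$, the claim follows from $s^2\ge2s-1$.

Let $1\le y\le s$, $\rho=1/y$ and $\bar\Phi(\beta)=p$. The function $B$ of Lemma 4 is concave, with $B(1)=\beta$ and $B(s)\ge0$. Hence $B(y)\ge\beta(s-y)/(s-1)$, and Eq. (3) gives

$$f(y)p^{-1/y^2}\le\sqrt{2\pi}(1+\beta)\exp\Big\{\frac{\beta^2}2\Big[\rho^2-\frac{(s\rho-1)^2}{(s-1)^2}\Big]\Big\}.$$

The bracket has maximum $1/(2s-1)$, attained at $\rho=s/(2s-1)$. Since $e^{\beta^2/2}\le1/p$, the bound follows.

For the converse, take $s'>s$ and use $B(y)=\beta(s'-y)/(s'-1)$ in Eq. (15). For large $\nu$, these cones have safety factor at least $s$. Their limiting fragility is $\bar\Phi(B(y)/y)$. The term of Eq. (2) at $x=1$ and $y=(2s'-1)/s'$ is then $p^{-1/(2s'-1)+o(1)}$ as $\beta\to\infty$. Apply Theorem 2 to the cones and let $s'\downarrow s$. ∎

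## 5. Conclusion

For convex safe domains under a Gaussian load scaled by an independent intensity of known distribution, the dimension-free cost of a guaranteed reliability estimate has been determined up to logarithmic factors. It depends only on the hazard and fragility curves, through Eq. (2). It is attained by a stratified scheme that uses binary analyses, is unbiased, and meets its target c.o.v. without estimating unit variances.

The constants and the power of the logarithm are too large for the scheme, as specified, to compete at customary failure probabilities, and no numerical performance is claimed. Reducing these factors, and treating nonconvex response or uncertainties that alter the shape of the safe domain, remain open.

## Appendix A. Statistical properties of the estimator

In Sections A.1–A.3, the parameters $(x,L,m)$ are fixed and $f$ without an argument stands for $f(x)$. The increments of the walk $W$ are $\xi_1,\dots,\xi_D$, and $X=W_D$. The event $\{X\in F\}$ has indicator $\mathbf 1_F$. For $0\le j<D$, put

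$$h_j(z)=P(z+W_{D-j}\in F).$$

This is positive because $F$ is open and nonempty, and $h_0(0)=f$.

### A.1 Properties of the trees

Rounding up and truncation to $[0,L]$ are both nondecreasing and subadditive. Since $g$ is subadditive,

$$k_{j+l}(z+z')\le k_j(z)+k_l(z'). \tag{8}$$

**Lemma 1.** *A tree grown from $(j,z)$, $j<D$, has at most $2^{L-k_j(z)}h_j(z)$ leaves in expectation. It has at most $1+LC_x$ particles in expectation in each generation.*

*Proof.* The children of a particle form a Poisson process whose intensity, relative to the law of $z+\xi$, is $\min\{2,2^\Delta\}\le2^\Delta$. These factors telescope along a path. The expected number of descendants $l\ge1$ generations later in a set $E$ is therefore at most

$$\mathbb E\big[2^{k_{j+l}(z+W_l)-k_j(z)};\ z+W_l\in E\big].$$

Taking $l=D-j$ and $E=F$ gives the first claim. By Eq. (8), the expected size of the whole generation is at most

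$$\mathbb E\,2^{k_l(W_l)}=1+\sum_{t=0}^{L-1}2^t\,P\big(k_l(W_l)>t\big).$$

For a given $t$, put $v=l/D$, $\ell=(t+vL)/(2L)$ and $y=x\sqrt v/\ell$. By Eq. (5), the probability in the sum equals $f(y)$. Moreover,

$$t=L(2\ell-v)\le L\ell^2/v=Lx^2/y^2.$$

If $y\ge x$, the summand is thus at most $C_x$. If $y<x$, it is at most $2^Lf(x)\le C_x$. ∎

*Proof of Proposition 1(a).* For $z\in F$, define

$$q(z)=\mathbb E\Big[\frac{\eta}{1+\sum_jT_j}\ \Big|\ X=z\Big],\qquad\bar q(z)=\frac{q(z)+2^{-L}}2.$$

A check of $z$ succeeds with probability $\bar q(z)>0$.

The Mecke formula (Last and Penrose 2017, Chapter 4) states that a Poisson process $\Pi$ with finite intensity measure $\mu$ satisfies

$$\mathbb E\sum_{a\in\Pi}\varphi(a,\Pi-\delta_a)=\int\mathbb E\,\varphi(a,\Pi)\,\mu(da)$$

for nonnegative measurable $\varphi$. Apply it in each of the $D$ generations, with each child marked by its subtree. A sum over leaves becomes an integral over the path leading to the leaf. The remaining descendants of each particle on that path form an independent tree. On $\{X\in F\}$, the path has weight

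$$\prod_j\min\{2,2^{\Delta_j}\}=2^{\sum_j\Delta_j}\,\eta=2^L\eta.$$

Thus, if $T$ is the number of leaves of a tree grown from $(0,0)$,

$$\mathbb E\sum_{\text{leaves }z}\varphi(z,T)=2^L\,\mathbb E\Big[\mathbf 1_F\,\eta\,\varphi\Big(X,1+\sum_jT_j\Big)\Big].$$

Taking $\varphi(z,T)=\mathbf 1\{z\in E\}/T$ shows that a uniformly chosen leaf has sub-probability density $2^Lq$ with respect to $\gamma$ on $F$. The proposed point therefore has density $(2^Lq+1)/2=2^L\bar q$.

Given the proposed point, $V$ is geometric with mean $1/\bar q$ and second moment at most $2/\bar q^2$. Consequently,

$$\mathbb EV=2^L\gamma(F)=\lambda,\qquad\mathbb EV^2\le2^{L+1}\,\mathbb E\big[\mathbf 1_F/\bar q(X)\big]. \tag{9}$$

This proves (a). ∎

*Proof of Proposition 1(c).* Each candidate requires at most $L+1\le2m$ analyses, and $1+LC_x\le2mC_x$. By Lemma 1, a tree costs at most $8Dm^2C_x$ in expectation, wherever it starts.

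A check grows at most $D$ trees and computes at most $D$ levels along the bridge. Its expected cost is at most $9D^2m^2C_x$ for every $z\in F$, and the same bound holds for the proposal. Given the proposed point, the checks are independent and identically distributed, and $V$ is a stopping time for them. Wald's identity and $\mathbb EV=\lambda$ give (c). ∎

### A.2 Properties of the bridge

A check is likely to fail when the trees along the bridge have many leaves. The next lemma shows that some cyclic reordering of the increments avoids this.

Extend the increments periodically by $\xi_{i+D}=\xi_i$, and put $S(a,b)=\xi_{a+1}+\dots+\xi_b$. For $0\le j<D$, define

$$A(a,j)=2^{L-k_j(S(a,a+j))}\,h_j\big(S(a,a+j)\big).$$

By Lemma 1, $\mathbb E[T_j\mid W]\le A(0,j)$.

**Lemma 2.** *There is a random variable $\Theta\ge1$, depending only on the increments and satisfying $\mathbb E[\mathbf 1_F\Theta]\le D^3f$, with the following property. Whenever $X\in F$, some $a\in\{0,\dots,D-1\}$ satisfies*

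$$A(a,j)\le\Theta\bar\lambda\qquad\text{for all }0\le j<D.$$

*Proof.* *Step 1: likelihood ratios of arcs.* For integers $a\le b$, write $b-a=rD+j$ with $0\le j<D$, and put

$$R(a,b)=f^{-r}\,\frac{h_j(S(a,a+j))}{f}.$$

Suppose that $b-a<D$, and let $I=\{a+1,\dots,b\}$ modulo $D$. Then $R(a,b)$, also written $R(I)$, equals $P(X\in F\mid\xi_i,\ i\in I)/f$. It has mean 1. Its conditional mean given the increments in a sub-arc $I'$ is $R(I')$. Define

$$\Theta=1+\sum_{a=0}^{D-1}\ \sum_{i,j=1}^{D-1}\frac{R(a,a+i)\,R(a+i,a+i+j)}{R(a,a+i+j)}.$$

Consider one summand, and let $I$ and $J$ be the two arcs in its numerator.

If $i+j<D$, the arcs are disjoint. Conditioning on the increments in $I\cup J$ gives

$$\mathbb E\Big[\mathbf 1_F\frac{R(I)R(J)}{R(I\cup J)}\Big]=f\,\mathbb E[R(I)R(J)]=f.$$

If $i+j\ge D$, then $I\cap J$ is the possibly empty arc $\{a+1,\dots,a+i+j-D\}$, and the denominator equals $R(I\cap J)/f$. Given the increments in $I\cap J$, the variables $R(I)$ and $R(J)$ are independent, each with mean $R(I\cap J)$. Bounding $\mathbf 1_F$ by 1, the expectation is at most

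$$f\,\mathbb E\frac{R(I)R(J)}{R(I\cap J)}=f\,\mathbb ER(I\cap J)=f.$$

Hence $\mathbb E[\mathbf 1_F\Theta]\le(1+D(D-1)^2)f\le D^3f$. By periodicity and the definition of $\Theta$,

$$R(a,b)\,R(b,b+j)\le\Theta\,R(a,b+j)\qquad(a\le b,\ 1\le j<D). \tag{10}$$

Indeed, full periods in $b-a$ contribute the same power of $f$ to both sides. If $D$ divides $b-a$, the inequality holds with 1 in place of $\Theta$.

*Step 2: a closed chain of arcs.* Suppose that $X\in F$ and that the conclusion fails. Note that $A(a,0)=\lambda\le\Theta\bar\lambda$. For each residue $a$ modulo $D$, there is therefore some $j(a)\in\{1,\dots,D-1\}$ with $A(a,j(a))>\Theta\bar\lambda$.

Iterate the map $a\mapsto a+j(a)$ until a residue repeats. This produces integers

$$a_0<a_1<\dots<a_n=a_0+rD,\qquad1\le r<n.$$

For the $l$th arc, write $j_l=a_l-a_{l-1}$, $S_l=S(a_{l-1},a_l)$, $k^{(l)}=k_{j_l}(S_l)$ and $A_l=A(a_{l-1},j_l)$.

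Since $A_l>1$ and $h_j\le1$, each $k^{(l)}$ is less than $L$. The upper truncation in Eq. (4) is thus inactive, and $k^{(l)}\ge2Lg(S_l)-j_lL/D$. Now $\sum_lS_l=rX$ and $g(X)>1$, so subadditivity gives

$$\sum_lk^{(l)}\ge2L\,g(rX)-rL\ge rL. \tag{11}$$

Repeated use of Eq. (10) gives

$$\prod_lR(a_{l-1},a_l)\le\Theta^{n-1}R(a_0,a_n)=\Theta^{n-1}f^{-r}. \tag{12}$$

Finally, $A_l=\lambda\,2^{-k^{(l)}}R(a_{l-1},a_l)$. Eqs. (11) and (12) yield

$$\prod_lA_l\le\lambda^n\,2^{-rL}f^{-r}\,\Theta^{n-1}=\lambda^{n-r}\Theta^{n-1}\le(\Theta\bar\lambda)^n.$$

This contradicts $A_l>\Theta\bar\lambda$ for every $l$. ∎

### A.3 Properties of $V$

Large single increments are controlled by the rotation argument of Fernique (1970).

**Lemma 3.** $P(g(Z)>3)\le16f^2$.

*Proof.* The claim is trivial if $f\ge1/4$. Otherwise, let $Z'$ be an independent copy of $Z$, and consider the event

$$\{g(Z)>3,\ g(Z')\le1,\ g(-Z')\le1\}.$$

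Its probability is at least $(1-2f)P(g(Z)>3)\ge P(g(Z)>3)/2$. On this event, $g(Z\pm Z')\ge g(Z)-g(\mp Z')>2$. The independent standard Gaussian vectors $(Z\pm Z')/\sqrt2$ then both lie in $F$, which has probability $f^2$. ∎

*Proof of Proposition 1(b).* Let $G$ be the event that $2Lg(\xi_i)\le1$ for all $i$. On $G$, Eq. (8) gives $\Delta_j\le k_1(\xi_{j+1})\le1$, and so $\eta=1$. Outside $G$, some $i$ satisfies $g(\sqrt D\,\xi_i)>\sqrt D/(2m)=3$. By Lemma 3,

$$P(G^c)\le16Df^2.$$

Jensen's inequality, applied conditionally on the walk, shows that on $\{X\in F\}$

$$q(X)\ge\mathbb E\Big[\frac{\mathbf 1_G}{1+\sum_jA(0,j)}\ \Big|\ X\Big].$$

A cyclic shift of the increments preserves their joint law and leaves $X$ and $G$ unchanged. The same bound therefore holds with $A(a,j)$ in place of $A(0,j)$, for each $a$. Average over the $D$ shifts and keep only the shift supplied by Lemma 2. This gives

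$$q(X)\ge\mathbb E\Big[\frac{\mathbf 1_G}{D(1+D\Theta\bar\lambda)}\ \Big|\ X\Big]\ge\mathbb E\Big[\frac{\mathbf 1_G}{2D^2\Theta\bar\lambda}\ \Big|\ X\Big].$$

Put $Y=\mathbf 1_G/(2D^2\Theta\bar\lambda)+2^{-L}$, so that $\bar q(X)\ge\frac12\mathbb E[Y\mid X]$. A second use of Jensen's inequality gives

$$\frac1{\bar q(X)}\le2\,\mathbb E[1/Y\mid X]\le2\,\mathbb E\big[2D^2\Theta\bar\lambda+2^L\mathbf 1_{G^c}\mid X\big].$$

Substituting into Eq. (9), and using Lemma 2 and $D\ge36$,

$$\mathbb EV^2\le8D^5\lambda\bar\lambda+64D\lambda^2\le9D^5\lambda\bar\lambda.\qquad∎$$

### A.4 Properties of $\tilde p$

*Proof of Theorem 1.* Fix $m$, and put $\mu_m=\max\{1,2^mp\}$. In a stratum $i\le m$, the intensity $x=x(U)$ satisfies

$$2^{L_i}\le2^mU\le2^mH(x)\le\mu_mH(x)/p.$$

Eqs. (1) and (2) then give $\bar\lambda\le\mu_m$ and $C_x\le\mu_m\mathcal C$. Both bounds also hold in the last stratum, where $L=0$. Since $P(\mathbb S_i)=2^{L_i-m}$,

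$$\sum_i\mathbb E[\lambda\mid\mathbb S_i]=2^mp.$$

Proposition 1 now shows that the estimator of Eq. (6) satisfies

$$\mathbb E\tilde p(m,n)=p,\qquad\mathbb V\big(\tilde p(m,n)\big)\le\frac{9D^5}n\,p\max\{p,2^{-m}\}. \tag{13}$$

Its expected number of analyses is at most

$$9nD^2m^2\mu_m\mathcal C\,(m+1+2^mp)\le c\,n\,m^7\mu_m^2\,\mathcal C. \tag{14}$$

*Termination.* Let $m_0$ be the least integer with $2^{-m_0}\le p/2$. Then $2^{m_0}p<4$ and $m_0\le c\ln(2/p)$. For $m\ge m_0$, Chebyshev's inequality and Eq. (13) show that the first stage continues past $m$ with conditional probability at most $4\cdot9/576=1/16$. Hence

$$P(M\ge m_0+l)\le16^{-l},\qquad\mu_{m_0+l}\le2^{l+2}\qquad(l\ge0).$$

In particular, $M$ is finite almost surely.

*Accuracy.* The second stage uses fresh samples, so $\mathbb E[\tilde p\mid M]=p$. Markov's inequality gives $P(M=m)\le2^mp$. By Eq. (13),

$$\mathbb V(\tilde p)\le\frac{\omega^2p^2}3\,\mathbb E\frac{\max\{1,2^{-M}/p\}}{M^2}\le\frac{\omega^2p^2}3\Big(1+\sum_{m\ge1}\frac1{m^2}\Big)\le\omega^2p^2.$$

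*Cost.* By Eq. (14), the run of the first stage with parameter $m$ costs at most $c\,m^{17}\mu_m^2\mathcal C$ in expectation. The second stage costs at most $c\,\omega^{-2}M^{19}\mu_M^2\mathcal C$ in expectation given $M$. Therefore,

$$\mathbb EN\le c\,\mathcal C\,m_0^{18}+c\,\omega^{-2}\mathcal C\sum_{l\ge0}16^{-l}4^l(m_0+l)^{19}\le c\,\omega^{-2}\mathcal C\,m_0^{19}.\qquad∎$$

## Appendix B. Lower bound on the number of analyses

### B.1 Properties of the fragility curve

Define the conditional reliability index $b(y)$ by $f(y)=\bar\Phi(b(y))$, and put $B(y)=y\,b(y)$. Let $a_0>0$ be the distance from the origin to the boundary of $K$.

**Lemma 4.** *With $B(0)=a_0$, the function $B$ is continuous, concave and nonincreasing on $[0,\infty)$.*

*Proof.* The inequality of Ehrhard (1983) states that, for nonempty closed convex sets $E,E'$ and $0<t<1$,

$$\Phi^{-1}\big(\gamma(tE+(1-t)E')\big)\ge t\,\Phi^{-1}(\gamma(E))+(1-t)\,\Phi^{-1}(\gamma(E')).$$

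Applied to dilates of $K$, it shows that $\psi(\rho)=\Phi^{-1}(\gamma(\rho K))$ is concave for $\rho>0$. Its perspective $B(y)=y\,\psi(1/y)$ is then concave as well.

The domain $K$ contains the ball of radius $a_0$ and lies in a half-space whose boundary is at distance $a_0$. Thus

$$\bar\Phi(a_0/y)\le f(y)\le P(|Z|>a_0/y).$$

It follows that $B\le a_0$ and that $B(y)\to a_0$ as $y\downarrow0$. A concave function on $[0,\infty)$ that is maximal at 0 is nonincreasing. ∎

### B.2 Properties of $K_\nu$

Write $u=(u_1,u_\perp)\in\mathbb R\times\mathbb R^\nu$, and define

$$K_\nu=\big\{u:\ u_1\le B(|u_\perp|/\sqrt\nu)\big\}. \tag{15}$$

This domain is admissible by Lemma 4. Put $\varrho=|Z_\perp|/\sqrt\nu$, which tends to 1 in probability. The fragility curve of $K_\nu$ is

$$f_\nu(y)=\mathbb E\,\bar\Phi\big(\varrho\,b(y\varrho)\big).$$

For every real $b$, one has $|\bar\Phi(\varrho b)-\bar\Phi(b)|\le|\ln\varrho|$. Also, $f$ is continuous, monotone and bounded, so it is uniformly continuous as a function of $\ln y$. Hence $f_\nu\to f$ uniformly, and the failure probabilities $p_\nu$ converge to $p$. The terms of Eq. (2) then converge uniformly in $(x,y)$, and so do the indices. This proves Theorem 2(a).

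### B.3 A hidden limit state

*Proof of Theorem 2(b).* Take $\nu$ large enough that $5p_\nu/4<3p/2$, and fix a procedure guaranteed at level $1/8$.

*Coupling.* By Markov's inequality, the output on $K_\nu$ is below $3p/2$ with probability at least $3/4$. On any domain covered by the guarantee whose failure probability is at least $2p$, the output exceeds $3p/2$ with probability at least $3/4$. If the procedure is run on both domains with the same random numbers, some analysis must therefore return different answers with probability at least $1/2$.

Comparison with a very small ball shows that $\mathbb E_{K_\nu}N\ge1/2$. This already exceeds $4/(25\sqrt{\ln(1/p)})$. It remains to treat the terms of Eq. (2) with $H(x)>4p$, since the others are at most 4.

Fix such a pair $x\le y$, and define $\beta>0$, $a$, $v$ and $\tau$ by

$$\bar\Phi(\beta)=2p/H(x),\qquad a=x\beta,\qquad v=x^2/y^2,\qquad\tau=v\beta^2-b(y)_+^2.$$

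The claim is that

$$\liminf_{\nu\to\infty}\mathbb E_{K_\nu}N\ge\tfrac12e^{\tau/2}. \tag{16}$$

This has been shown if $\tau\le0$. Otherwise, let $t=\sqrt\tau$.

*Construction.* By Lemma 4, the planar set

$$\Omega=\{(z_1,z_2):z_1\le B(z_{2,+}/t)\}$$

is convex. The point $Q=(B(y)_+,ty)$ is not in its interior, and

$$|Q|^2=y^2\big(b(y)_+^2+\tau\big)=a^2.$$

There is consequently a unit vector $(n_1,n_2)$ with $n_1z_1+n_2z_2\le a$ throughout $\Omega$. For a unit vector $w\in\mathbb R^\nu$, put

$$K^w=K_\nu\cap\{u:\ n_1u_1+n_2\langle w,u_\perp\rangle\le a\}.$$

This domain is admissible. The added limit state has a unit normal, so the failure probability of $K^w$ is at least $H(x)\bar\Phi(a/x)=2p$.

*Visibility.* Consider the cone

$$\Gamma_w=\{u:\ \sqrt\nu\,\langle w,u_\perp\rangle>t\,|u_\perp|\}.$$

If $u\in K_\nu\setminus\Gamma_w$, the monotonicity of $B$ gives

$$u_1\le B(|u_\perp|/\sqrt\nu)\le B\big(\langle w,u_\perp\rangle_+/t\big).$$

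Thus $(u_1,\langle w,u_\perp\rangle)\in\Omega$, and $u\in K^w$. The two domains therefore agree on every ray from the origin outside $\Gamma_w$. An analysis outside $\Gamma_w$ returns the same answer for both, including the same demand-to-capacity ratio.

Now choose $w$ uniformly on the sphere. The points tested in the run on $K_\nu$ are independent of $w$, and each lies in $\Gamma_w$ with probability at most $P(\sqrt\nu\,w_1>t)$. The coupling and a union bound give

$$\tfrac12\le P(\sqrt\nu\,w_1>t)\ \mathbb E_{K_\nu}N.$$

The probability on the right tends to $\bar\Phi(t)\le e^{-\tau/2}$, which proves Eq. (16).

*Evaluation.* By Eq. (3),

$$e^{-b(y)_+^2/2}\ge f(y),\qquad e^{\beta^2/2}\ge\frac{H(x)}{2p\sqrt{2\pi}\,(1+\beta)},\qquad\beta\le\sqrt{2\ln(1/p)}.$$

Since $v\le1$ and $p\le1/4$,

$$\tfrac12e^{\tau/2}\ge\frac{f(y)\,(H(x)/p)^v}{4\sqrt{2\pi}\,(1+\beta)}\ge\frac{f(y)\,(H(x)/p)^v}{25\sqrt{\ln(1/p)}}.$$

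The domains $K_\nu$ do not depend on $(x,y)$, so the supremum over these pairs may be taken. ∎
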